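# Normal Theory for Logistic Regression Ends at Dimension $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical inference in logistic regression treats an estimator of the $p$ coefficients as normal, centered at the truth, with the inverse Fisher information as covariance. We ask when *any* estimator can have this law up to a vanishing error in total variation. For every sub-Gaussian random design and signals of bounded strength, the answer is exactly $p=o(n^{2/3})$. Below this point a slightly smoothed Firth estimator has the normal law, and the logistic and normal experiments are asymptotically equivalent in Le Cam's sense. Above it, the worst-case error of every randomized estimator tends to one. For fixed designs with balanced leverages, the breakdown exponent lies between $1/2$ and $2/3$ and is governed by a single measure of skewness. Every exponent in this range occurs.

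## 1. Introduction

The significance measures reported with a logistic regression rest on one approximation. Let $X$ be an $n\times p$ design of rank $p$ with rows $z_i^\top$. The responses $y_i\in\{0,1\}$ are independent with means $b'(\theta_i)$, where $\theta=X\beta$ and $b(\theta)=\log(1+e^\theta)$. An estimator of $\beta$ is treated as a draw from

$$Q_\beta=N\big(\beta,A(\beta)^{-1}\big),\qquad A(\beta)=\sum_i b''(\theta_i)z_iz_i^\top. \tag{1}$$

A single p-value uses one marginal of $Q_\beta$. Multiple testing, simultaneous intervals and inference after selection use the joint law. Total variation is the distance that protects all of these uses at once.

Fan, Demirkaya and Lv [9] asked how large $p$ may be before normal theory fails. They argued that the maximum likelihood estimator (MLE) breaks down at $p\asymp n^{2/3}$ under the global null, for Gaussian and uniform orthonormal designs. They suggested that the exponent lies between $1/2$ and $2/3$ in general, and left open other designs and nonzero signals. Their theorems are phrased for single coordinates, but their argument compares norms of whole vectors. Later work on Gaussian designs [18, 19] found that the variance inflation of a single null coordinate disappears as $p/n\to0$. This points to the joint law as the place to look for the exponent $2/3$.

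The same exponent is known for particular statistics. It appears in Portnoy's work on the likelihood ratio [16], in recent sharp results on likelihood ratio regions in logistic regression [7, 14], and as a sufficient condition for jackknife inference on one functional [12]. Results on entire distributions have stopped at $n^{1/2}$. Katsevich [11] showed that the Laplace approximation to a posterior has total variation error of order $p/\sqrt n$ in general. Asymptotic equivalence with Gaussian experiments, for density estimation [15] and nonparametric generalized linear models [10], requires smoothness above $1/2$. This corresponds to fewer than $n^{1/2}$ effective parameters, and it is sharp for density estimation [5, 17].

None of these results tells us whether the breakdown is a defect of the MLE or a limit of the model. We show that logistic regression has an intrinsic breakdown point, and that for sub-Gaussian designs it is exactly $n^{2/3}$. With signals of constant strength the MLE already fails at $n^{1/2}$. Firth's estimator [8] lasts until $n^{2/3}$, and no estimator lasts longer. No design with balanced leverages has a larger exponent. The range $[1/2,2/3]$ suggested in [9] thus turns out to be exactly right for the joint law.

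The positive result uses a saddlepoint approximation that remains accurate beyond $p=n^{1/2}$. We control its Fourier integral by the Brascamp–Lieb inequality, an idea taken from Ball's work on sections of the cube [1]. The negative result integrates higher-order scores by parts against a prior, in the spirit of the Bhattacharyya and van Trees inequalities [2, 20].

Section 2 gives the positive result and Section 3 the breakdown theorems. Section 4 works out examples and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Joint normality below the breakdown point

### 2.1. Setting and technical conditions

All objects may depend on $n$. We write $\|\cdot\|$ for the root sum of squares of the entries of a vector, matrix or tensor, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. For a parameter set $\mathcal B$, put

$$\delta_n(\mathcal B)=\inf_{\tilde\beta}\ \sup_{\beta\in\mathcal B}\mathrm{TV}\big(\mathcal L_\beta(\tilde\beta),Q_\beta\big).$$

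The infimum is over all randomized estimators, and laws are conditional on $X$. This is Le Cam's deficiency of the logistic experiment with respect to $\{Q_\beta\}$. The reverse deficiency measures how well $y$ can be simulated from a draw from $Q_\beta$. The larger of the two is the Le Cam distance $\Delta_n(\mathcal B)$.

We use two families of parameter sets, with $0<\kappa<1/4$ and $r>0$:

$$\Theta(\kappa)=\{\beta:A(\beta)\succeq\kappa X^\top X\},\qquad \mathcal B(r)=\{\beta:\|X\beta\|^2\le r^2n\}.$$

Let $H=X(X^\top X)^{-1}X^\top$, and set

$$h_i=H_{ii},\qquad h=\max_ih_i,\qquad \varepsilon=h\sqrt p.$$

**Condition 1.** $h=O\{(p+\log n)/n\}$.

**Condition 2.** $\lim_{\alpha\downarrow0}\limsup_n\max_{|I|\le\alpha n}\|H_{II}\|_{\rm op}=0$, where $H_{II}$ is the principal submatrix indexed by $I$.

Condition 1 says that the leverages are balanced. Condition 2 says that a small fraction of the rows carries little information in every direction. It implies that $\mathcal B(r)\subset\Theta(\kappa)$ for large $n$ and some fixed $\kappa$. Indeed, choose $\alpha$ so that the maximum is at most $1/2$. At most $\alpha n$ rows have $|\theta_i|>r/\sqrt\alpha$, so $\kappa=b''(r/\sqrt\alpha)/2$ works.

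With $v_{ik}=z_i^\top A(\beta)^{-1}z_k$ and $v_i=v_{ii}$, define

$$\rho(\beta)^2=\sum_{i,k}b'''(\theta_i)b'''(\theta_k)v_{ik}^3,\qquad \bar\rho(\beta)^2=\sum_{i,k}b'''(\theta_i)b'''(\theta_k)v_iv_{ik}v_k.$$

These are the two classical skewness invariants of the score [13]. Both enter the error of the Laplace approximation [11]. We shall see that the effect of $\bar\rho$ can be removed and that of $\rho$ cannot.

### 2.2. Attaining the normal law

Since $y$ is discrete, some randomization is needed. Put

$$S_\tau=X^\top(y+\tau g),$$

where $g\sim N(0,I_n)$ is independent of $y$. Call $\tau$ *admissible* if $\tau^2\sqrt p\to0$ and one of the following holds:

- $\tau^2/(h\log 2p)\to\infty$;
- Condition 2 holds and $\tau^2/h\to\infty$.

An admissible $\tau$ exists when $\varepsilon\log2p\to0$. Under Condition 2, it exists when $\varepsilon\to0$.

Let $\psi(\gamma)=\sum_ib(z_i^\top\gamma)$, and define

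$$J(\gamma)=\tfrac12\nabla\log\det A(\gamma),\qquad F=\nabla\psi-J.$$

The smoothed MLE $\hat\beta_\tau$ solves $\nabla\psi(\gamma)=S_\tau$. The smoothed Firth estimator $\tilde\beta_\tau$ is the solution in $\Theta(\kappa/2)$ of $F(\gamma)=S_\tau$. We show that there is at most one such solution for large $n$. Either estimator is set to zero if its equation has no solution.

**Theorem 1 (Joint normality and equivalence).** *Fix $\kappa$ and let $\tau$ be admissible. Suppose that $\mathcal B_n\subset\Theta(\kappa)$ and $\sup_{\mathcal B_n}\rho\to0$. Then:*

*(a) $\sup_{\beta\in\mathcal B_n}\mathrm{TV}(\mathcal L_\beta(\tilde\beta_\tau),Q_\beta)\to0$.*

*(b) $\Delta_n(\mathcal B_n)\to0$.*

*(c) Along any sequence $\beta\in\mathcal B_n$, we have $\mathrm{TV}(\mathcal L_\beta(\hat\beta_\tau),Q_\beta)\to0$ if and only if $\bar\rho(\beta)\to0$.*

By (a), any procedure designed for an exact draw from (1) may be applied to $\tilde\beta_\tau$. Its coverage, power and false discovery rate change by $o(1)$, uniformly over procedures. By (b), nothing is lost asymptotically under bounded loss by reducing the data in this way.

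## 3. Breakdown for all estimators

### 3.1. Why skewness cannot be removed

Here is an informal outline of the obstruction. Standardize so that the information is the identity, and let $T$ be the third cumulant tensor of the score. An estimator with law $Q_\beta$ is efficient, so after centering it must nearly equal the sufficient statistic. Call the difference $m$.

Averaging over a prior and integrating by parts expresses the moments of $m$ through the law of the estimator alone. If that law is $Q_\beta$, the second and fourth moments of $m$ come out negligible, while the third is close to $2T$. This contradicts the Cauchy–Schwarz inequality. The main work is to make the contradiction survive an error in total variation, which gives no control of moments.

### 3.2. Main results

**Theorem 2 (Local obstruction).** *Assume Condition 1, fix $\kappa$ and $\eta>0$, and let $\beta_0\in\Theta(\kappa)$. Put*

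$$\mathcal N_\eta=\{\beta:\|X(\beta-\beta_0)\|_\infty\le\eta\},\qquad \varrho_n=\rho(\beta_0)/\max(1,\varepsilon)^{3/4}.$$

*If $\liminf\varrho_n>0$, then $\liminf\delta_n(\mathcal N_\eta)>0$. If $\varrho_n\to\infty$, then $\delta_n(\mathcal N_\eta)\to1$.*

**Theorem 3 (Fixed designs).** *Assume Condition 1.*

*(a) If $p=o(n^{1/2})$, then $\Delta_n(\Theta(\kappa))\to0$ for every $\kappa$.*

*(b) If $p^{3/2}/(n\log^2n)\to\infty$, then $\delta_n(\{\beta:\|X\beta\|_\infty\le\eta\})\to1$ for every $\eta>0$.*

*(c) Assume also Condition 2 and fix $r>0$. If $\liminf p/n^{2/3}>0$, then $\liminf\delta_n(\mathcal B(r))>0$. If $p/n^{2/3}\to\infty$, then $\delta_n(\mathcal B(r))\to1$.*

*(d) Assume either Condition 2 or $p^{3/2}\log n=o(n)$. Then the following are equivalent:*

- *$\delta_n(\Theta(\kappa))\to0$ for every $\kappa$;*
- *$\Delta_n(\Theta(\kappa))\to0$ for every $\kappa$;*
- *$\sup_{\Theta(\kappa)}\rho\to0$ for every $\kappa$.*

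Call a design *sub-Gaussian* if its rows are independent copies of a vector $z$ such that $\Omega=Ezz^\top$ is nonsingular and

$$E\exp\{(a^\top\Omega^{-1/2}z)^2/K^2\}\le2$$

for all unit vectors $a$ and a fixed $K$. The matrix $\Omega$ is otherwise arbitrary, the entries of $z$ may be dependent, and an intercept is allowed. A design is *uniform orthonormal* if $n^{-1/2}X$ is uniform on the Stiefel manifold.

**Theorem 4 (Random designs).** *Let the design be sub-Gaussian or uniform orthonormal, let $p=o(n)$, and fix $r>0$.*

*(a) If $p/n^{2/3}\to0$, then $\Delta_n(\mathcal B(r))\to0$ in probability. Moreover, the conclusion of Theorem 1(a) holds on $\mathcal B(r)$ in probability, with $\tau^4=h/\sqrt p$ and a sufficiently small fixed $\kappa$.*

*(b) If $\liminf p/n^{2/3}>0$, there is $c>0$ such that $\delta_n(\mathcal B(r))\ge c$ with probability tending to one.*

*(c) If $p/n^{2/3}\to\infty$, then $\delta_n(\mathcal B(r))\to1$ in probability.*

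## 4. Examples

### 4.1. Grouped data

Repeating covariate patterns moves the intrinsic breakdown point earlier.

**Corollary 1.** *Let $X$ consist of the $N$ rows of a sub-Gaussian design, each repeated $m$ times, with $n=mN$ and $p=o(N)$. Then Theorem 4 holds with $n^{2/3}$ replaced by $(n^2/m)^{1/3}$.*

Taking $m\asymp n^a$ with $0\le a<1/2$ gives every exponent in $(1/2,2/3]$. The one-way layout with $p$ equal groups gives the endpoint $1/2$. There $h=p/n$, and $\rho^2\asymp p^2/n$ when all $\theta_i=1$, so Theorems 2 and 3(a) apply.

### 4.2. The MLE and the signal strength

**Corollary 2.** *Let the design be centered Gaussian or uniform orthonormal, with $p=o(n^{2/3})$ and $\tau^4=h/\sqrt p$. For any bounded sequence $r_n\ge0$,*

$$\sup_{\beta\in\mathcal B(r_n)}\mathrm{TV}(\mathcal L_\beta(\hat\beta_\tau),Q_\beta)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad r_np/\sqrt n\to0.$$

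For signals of strength $n^{-a}$ with $0\le a<1/6$, the MLE therefore breaks down at $p\asymp n^{1/2+a}$. Under the global null it is jointly normal throughout $p=o(n^{2/3})$. This gives, for the joint law, the dependence on the signal anticipated in [9]. Firth's correction removes that dependence.

## 5. Discussions

For sub-Gaussian designs, normal theory fails in two different ways. The first is a shift of the MLE, measured by $\bar\rho$. It can appear at $n^{1/2}$ and can be corrected. The second is the skewness $\rho$ of the experiment itself. It appears at $n^{2/3}$, and no change of estimator or added randomization removes it. The negative results concern the full law (1). They do not rule out valid p-values for individual coefficients in higher dimensions.

For designs that violate Condition 2, we have not proved the exact criterion of Theorem 3(d) within a logarithmic factor of $n^{2/3}$. We also have not bounded the reverse deficiency from below, or treated other generalized linear models.

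## Appendix A. Proofs of main results

### A.1. Preliminaries

All statements are invariant under linear changes of the parameter. We therefore take $X^\top X=I$ and call the rows $u_i$, so that $\|u_i\|^2=h_i$. Zero rows are omitted from sums and products. Constants $c,C>0$ may depend on $\kappa$. Contraction of a tensor $T$ with a vector or tensor $a$ is written $T[a]$.

We use four standard facts.

**(F1)** Suppose a density on a convex set is proportional to $e^{-V}$ with $\nabla^2V\succeq cI$. Then the Poincaré inequality $\operatorname{var}f\le c^{-1}E\|\nabla f\|^2$ holds. Also, the even central moments of linear functions are at most those under $N(0,c^{-1}I)$ [4].

**(F2)** Let unit vectors $e_i$ and weights $\ell_i>0$ satisfy $\sum_i\ell_ie_ie_i^\top=I_p$. For $x\sim N(0,I_p)$ and measurable $g_i\ge0$,

$$E\prod_ig_i(e_i^\top x)\le\prod_i\big\{Eg_i(x_1)^{1/\ell_i}\big\}^{\ell_i}.$$

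This is the geometric Brascamp–Lieb inequality [1, 3].

**(F3)** Under a log-concave law, a nonzero polynomial $P$ of degree at most four satisfies $\Pr(|P|\le a\|P\|_{L^2})\le Ca^{1/4}$, with $C$ absolute [6].

**(F4)** Let $x\sim N(0,I_p)$, and let $\mathrm{He}_j$ be the Hermite tensor of order $j$. For a Lipschitz vector field $e$ and a square-integrable tensor field $G$,

$$E(x^\top e-\operatorname{div}e)^2\le E\|e\|^2+E\|\nabla e\|^2,\qquad \|E[\mathrm{He}_j(x)\otimes G]\|^2\le j!\,E\|G\|^2.$$

These follow from integration by parts and Bessel's inequality.

For the logistic function, $b''\le1/4$, $|b^{(k)}|\le C_kb''$ for $k\ge2$, and $b''(\theta+s)\ge e^{-|s|}b''(\theta)$. Since $H\preceq I$, the Schur product theorem gives, for $k\ge1$,

$$\Big\|\sum_ia_iu_i^{\otimes k}\Big\|^2=\sum_{i,j}a_ia_jH_{ij}^k\le\sum_ia_i^2h_i^{k-1}. \tag{2}$$

Two consequences, the first by duality, are

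$$\sum_i(u_i^\top Mu_i)^2\le h\|M\|^2,\qquad \|\nabla^k\psi(\gamma)-\nabla^k\psi(\gamma')\|\le C_kh^{(k-1)/2}\|\gamma-\gamma'\|. \tag{3}$$

Also $\sum_ih_i^2\le hp$ and $\sum_ih_i^3\le\varepsilon^2$.

On $\Theta(\kappa)$ we have $\kappa I\preceq A\preceq I/4$ and $J=\frac12\sum_ib'''(\theta_i)v_iu_i$. Hence $\rho\asymp\|\nabla^3\psi\|$ and $\bar\rho\asymp\|J\|$ there, and

$$\|J\|\le C\sqrt{hp},\qquad\|\nabla J\|_{\rm op}\le Ch. \tag{4}$$

Both bounds in (4) follow from (2) with $k=1$. For the second, note that a unit vector $a$ satisfies $\sum_i(\partial_av_i)^2\le h\|A^{-1}(\partial_aA)A^{-1}\|^2\le Ch^2$ by (3).

**Lemma 1.** *Let $t\sim N(0,\Gamma)$ with $\Gamma\preceq CI$. Put $s_i=u_i^\top t$ and $\nu_i=Es_i^2$, and let $|a_i|\le C$. For fixed integers $j,k\ge0$:*

*(i) $\operatorname{var}\sum_ia_i(s_i^3-3\nu_is_i)\le C\|\sum_ia_iu_i^{\otimes3}\|^2$;*

*(ii) $\operatorname{var}\sum_ia_i\nu_i^js_i^k\le C\varepsilon^2$ if $2j+k\ge4$;*

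*(iii) $\sum_i\nu_i^jE|s_i|^k\le C\varepsilon^2$ if $2j+k\ge6$.*

*In particular, $\max_i|s_i|\to0$ in probability when $\varepsilon\to0$.*

*Proof.* The variance in (i) equals $6\|\sum_ia_i(\Gamma^{1/2}u_i)^{\otimes3}\|^2$. By (F1) and (2), the variance in (ii) is at most $C\sum_ih_i^{2j+k-1}$. Part (iii) follows from $\nu_i\le Ch_i$. ∎

### A.2. Proof of Theorem 1

It suffices to argue along arbitrary sequences of parameters. Admissibility implies $\varepsilon\to0$. Let $f_\gamma$ be the density of $S_\tau$ under $\gamma$, and put

$$R(\gamma)=\tfrac18\sum_ib^{(4)}(u_i^\top\gamma)\,v_i(\gamma)^2.$$

This quantity can diverge once $p\gg\sqrt n$, so it must be tracked exactly.

**Part 1: A local limit theorem.**

**Lemma 2.** *If $\gamma\in\Theta(\kappa)$, $\|\nabla^3\psi(\gamma)\|\to0$ and $\|d\|\to0$, then*

$$f_\gamma(F(\gamma)+d)=(1+o(1))\,(2\pi)^{-p/2}\det\{A(\gamma)+\tau^2I\}^{-1/2}e^{R(\gamma)}.$$

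*Proof.* Write $b_i^{(k)}=b^{(k)}(u_i^\top\gamma)$, $w_i=b_i''$ and $A_\tau=A(\gamma)+\tau^2I$. Let $\varphi_i$ be the characteristic function of $y_i$. Take $t\sim N(0,A_\tau^{-1})$, with $s_i$ and $\nu_i$ as in Lemma 1. By Fourier inversion, the density equals $(2\pi)^{-p/2}(\det A_\tau)^{-1/2}EW$, where

$$W=e^{-\mathrm i t^\top(F(\gamma)+d)}\prod_i\varphi_i(s_i)e^{w_is_i^2/2}.$$

On the set $\mathcal K=\{\max_i|s_i|\le1\}$, Taylor expansion gives

$$\log W=-\mathrm it^\top d+\sum_i\Big\{-\frac{\mathrm i}6b_i'''(s_i^3-3v_is_i)+\frac1{24}b_i^{(4)}s_i^4+\frac{\mathrm i}{120}b_i^{(5)}s_i^5+O(s_i^6)\Big\}.$$

We have $|v_i-\nu_i|\le C\tau^2h_i$. Replacing $v_i$ by $\nu_i$ therefore changes this sum by a centered term of variance $O(\tau^4p)$, and changes $R$ by $O(\tau^2hp)=o(1)$. Lemma 1 now shows that $We^{-R}\to1$ in probability.

Every complex $\zeta$ satisfies $|\zeta-1|\le|\zeta|-1+2\min(|\zeta-1|,1)$. It is therefore enough to prove

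$$E|W|\le(1+o(1))e^R. \tag{5}$$

Put $k_i(s)=-\log|\varphi_i(s)|=-\frac12\log\{1-2w_i(1-\cos s)\}$. Apply (F2) with

$$e_i=A_\tau^{-1/2}u_i/\sqrt{\nu_i},\qquad\ell_i=(w_i+\tau^2)\nu_i.$$

These satisfy $\sum_i\ell_ie_ie_i^\top=I$, so $\sum_i\ell_i=p$. We obtain $E|W|\le\prod_iI_i^{\ell_i}$, where

$$I_i=\frac1{\sqrt{2\pi\nu_i}}\int e^{-G_i(s)/\nu_i}\,ds,\qquad G_i(s)=\frac{k_i(s)+\tau^2s^2/2}{w_i+\tau^2}.$$

Since $k_i\ge w_i(1-\cos s)$, we have $G_i\ge s^2/5$ on $[-\pi,\pi]$. On $[-1,1]$, uniformly in $i$,

$$G_i(s)=\frac{s^2}2-\frac{b_i^{(4)}s^4}{24(w_i+\tau^2)}+O(s^6).$$

Expanding the exponential shows that $[-\pi,\pi]$ contributes $1+b_i^{(4)}\nu_i/\{8(w_i+\tau^2)\}+O(\nu_i^2)$ to $I_i$.

If $|s-2\pi j|\le\pi$ for an integer $j\ne0$, then $s^2\ge\max\{(s-2\pi j)^2,\pi^2j^2\}$. For large $n$ this gives $G_i(s)\ge(s-2\pi j)^2/5+\tau^2j^2$. These intervals together contribute at most $Ce^{-c\tau^2/h}$. Using $\log I_i\le I_i-1$, we conclude that

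$$E|W|\le\exp\{R+o(1)+Cpe^{-c\tau^2/h}\},\qquad E(|W|;\mathcal K)\le e^{R+o(1)}. \tag{6}$$

For the second bound, each factor in (F2) is restricted to $|s_i|\le1$. The first bound proves (5) when $\tau^2/(h\log2p)\to\infty$.

Now suppose that Condition 2 holds and $\tau^2/h\to\infty$. Let $\tilde k_i=\chi k_i$, where $\chi$ is a smooth even cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Then $\tilde k_i\le k_i$ and $|\tilde k_i''|\le C$. On $[-1,1]$, direct differentiation gives $\tilde k_i''\ge w_i\cos s\ge w_i/2$.

On the ball $\|t\|^2\le\alpha n$, the set $I=\{i:|s_i|>1\}$ has at most $\alpha n$ elements. For a small fixed $\alpha$, therefore,

$$\sum_i\tilde k_i''(s_i)u_iu_i^\top\succeq\tfrac12A(\gamma)-C\sum_{i\in I}u_iu_i^\top\succeq\tfrac\kappa4I.$$

The density on this ball proportional to $\exp\{-\sum_i\tilde k_i(s_i)-\tau^2\|t\|^2/2\}$ is thus even and strongly log-concave. By (F1) with sixth moments, it gives mass at most $C\sum_ih_i^3=o(1)$ to $\mathcal K^c$. Since $\tilde k_i\le k_i$, with equality on $\mathcal K$,

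$$E(|W|;\|t\|^2\le\alpha n)\le(1+o(1))E(|W|;\mathcal K)\le(1+o(1))e^R.$$

Finally, the first bound in (6), with $\tau^2/2$ in place of $\tau^2$, gives $\int\prod_i|\varphi_i(s_i)|e^{-\tau^2\|t\|^2/4}dt\le e^{Cp}$. Hence

$$E(|W|;\|t\|^2>\alpha n)\le e^{Cp-\alpha\tau^2n/4}.$$

This is $o(e^R)$, because $|R|\le Cp$ and $\tau^2n/p\ge\tau^2/h\to\infty$. Thus (5) holds in both cases. ∎

Lemma 2 holds along every sequence. It therefore holds in probability when its hypotheses hold in probability.

**Part 2: A change of variables.** Let $\beta\in\Theta(\kappa)$ with $\rho(\beta)\to0$, and let $Z\sim Q_\beta$. The convex set

$$\mathcal N=\{\gamma:\|X(\gamma-\beta)\|_\infty<1/2\}$$

lies in $\Theta(\kappa/2)$. By Lemma 1, it contains $Z$ with probability tending to one.

**Lemma 3.** *Let $e:\mathbb R^p\to\mathbb R^p$ be Lipschitz and continuously differentiable on $\mathcal N$, with $E\|e(Z)\|^2+E\|\nabla e(Z)\|^2\to0$. If $G=\nabla\psi-J(\beta)+e$ is injective on $\mathcal N$, then*

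$$\mathrm{TV}\big(\mathcal L(G(Z)),\mathcal L_\beta(S_\tau)\big)\to0.$$

*Proof.* For $\gamma\in\mathcal N$, let $e^{\Lambda(\gamma)}$ be the ratio of $f_\beta(G(\gamma))|\det\nabla G(\gamma)|$ to the density of $Q_\beta$. By injectivity, every Borel set $E_0$ satisfies

$$P_\beta(S_\tau\in E_0)\ge E\{e^{\Lambda(Z)};\ Z\in\mathcal N,\ G(Z)\in E_0\}.$$

It thus suffices to show that $\Lambda(Z)\to0$ in probability.

Write $t=Z-\beta$, $s_i=u_i^\top t$, $A=A(\beta)$ and $D=A(Z)-A$. The quantities $\theta_i$, $v_i$ and $b_i^{(k)}$ now refer to $\beta$, so $Es_i^2=v_i$. Exponential tilting gives the exact identity

$$f_\beta(z)=\exp\{\psi(Z)-\psi(\beta)-t^\top z+\tau^2\|t\|^2/2\}\,f_Z(z-\tau^2t).$$

Since $\|t\|=O_P(\sqrt p)$, bounds (3) and (4) give

$$\|\nabla^3\psi(Z)\|=o_P(1),\qquad\|G(Z)-\tau^2t-F(Z)\|=o_P(1).$$

So Lemma 2, with $\kappa/2$ in place of $\kappa$, applies to the last factor at $z=G(Z)$.

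Next, $D=\nabla^3\psi(\beta)[t]+\sum_iO(s_i^2)u_iu_i^\top$. By (2), $E\|D\|^2\le C(\rho^2+\varepsilon^2)\to0$. We may therefore expand both determinants by

$$\log\det(A+M)=\log\det A+\operatorname{tr}(A^{-1}M)+O(\|M\|^2),$$

with $M=D+\tau^2I$ and $M=D+\nabla e$. By (3) and Cauchy–Schwarz, we also have $\sum_i|v_i(Z)^2-v_i^2|\le C\varepsilon\|D\|$ on $\mathcal N$. Collecting terms,

$$\Lambda(Z)=\sum_i\Lambda_i+\frac{\tau^2}2(\|t\|^2-\operatorname{tr}A^{-1})-\{t^\top e-\operatorname{tr}(A^{-1}\nabla e)\}+o_P(1),$$

where

$$\begin{aligned}\Lambda_i={}&b(\theta_i+s_i)-b(\theta_i)-s_ib'(\theta_i+s_i)+\tfrac12b_i''s_i^2+\tfrac12b_i'''v_is_i\\&+\tfrac12v_i\{b''(\theta_i+s_i)-b_i''\}+\tfrac18v_i^2b^{(4)}(\theta_i+s_i).\end{aligned}$$

The second term in $\Lambda(Z)$ is centered with variance $O(\tau^4p)$. The third is $o_P(1)$ by (F4). For the first, Taylor expansion gives

$$\Lambda_i=-\tfrac13b_i'''(s_i^3-3v_is_i)+\tfrac18b_i^{(4)}(-s_i^4+2v_is_i^2+v_i^2)+\Lambda_i^{(5)}+O(s_i^6+v_is_i^4+v_i^2s_i^2).$$

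Here $\Lambda_i^{(5)}$ is a combination of $s_i^5$, $v_is_i^3$ and $v_i^2s_i$ with bounded deterministic coefficients. The odd terms have mean zero. So does the quartic term, since $-3+2+1=0$. Lemma 1 gives $\sum_i\Lambda_i=o_P(1)$. ∎

**Part 3: The three assertions.** We first show that for large $n$ and any $\lambda\ge0$, the map $\gamma\mapsto F(\gamma)+\lambda\gamma$ is injective on $\Theta(\kappa/2)$. Suppose two points $\gamma,\gamma'$ of this set, at distance $d>0$, have the same image. The ball of radius $h^{-1/2}$ about $\gamma$ lies in $\Theta(\kappa/6)$. Taking the inner product with $(\gamma'-\gamma)/d$ and using the convexity of $\psi$ gives

$$(\kappa/6)\min(d,h^{-1/2})\le\|J(\gamma')-J(\gamma)\|.$$

By (4), the right side is at most $Chd$ when $d\le h^{-1/2}$, and at most $C\varepsilon h^{-1/2}$ in every case. This is a contradiction.

Let $\Pi$ be the Euclidean projection onto the closure of $\mathcal N$. For $\lambda\in\{0,\tau^2\}$, put

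$$e(\gamma)=J(\beta)-J(\Pi\gamma)+\lambda(\gamma-\beta).$$

This map vanishes at $\beta$ and has Lipschitz constant at most $Ch+\tau^2=o(p^{-1/2})$. So Lemma 3 applies.

With $\lambda=0$, the laws of $F(Z)$ and $S_\tau$ are within $o(1)$ in total variation. Applying the inverse of $F$ proves (a).

With $\lambda=\tau^2$, the same holds for $F(Z)+\tau^2Z$ and $U=S_\tau+\tau^2\beta$. The joint density of $(y,U)$ is proportional to

$$\exp\{-\|U-X^\top y\|^2/(2\tau^2)\}\,\exp\{\beta^\top U-\psi(\beta)-\tau^2\|\beta\|^2/2\}.$$

The conditional law of $y$ given $U$ is therefore free of $\beta$. Sampling from it at $U=F(Z)+\tau^2Z$ reproduces the law of $y$ up to $o(1)$. Together with (a), this proves (b).

For (c), recall that $\|J(\beta)\|=o(h^{-1/2})$ and that $\psi$ is strongly convex on the ball of radius $h^{-1/2}$ about $\beta$. Hence there is a vector $m$ with

$$\nabla\psi(\beta+m)=\nabla\psi(\beta)-J(\beta),\qquad\|m\|\asymp\|J(\beta)\|.$$

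Take $e(\gamma)=\nabla\psi(\gamma+m)-\nabla\psi(\gamma)+J(\beta)$. Then $e(\beta)=0$, and $\|\nabla e\|\le C\sqrt h\|m\|\le C\varepsilon$ by (3). A second-order expansion in each $s_i$ gives $Ee(Z)=\sum_iO(h_i|u_i^\top m|)u_i$, which has norm at most $Ch\|m\|\to0$. By (F1), $E\|e(Z)\|^2\to0$.

Lemma 3 now applies to the injective map $G(\gamma)=\nabla\psi(\gamma+m)$. It shows that the law of $\hat\beta_\tau$ is within $o(1)$ of that of $Z+m$. The latter approaches $Q_\beta$ exactly when $\|m\|\to0$, that is, when $\bar\rho(\beta)\to0$. ∎

### A.3. Proof of Theorem 2

**Part 1: Two joint laws and a family of statistics.** We may assume $\eta\le1$ and $\varrho_n\ge c_0>0$. Change coordinates once more so that $A(\beta_0)=I$. Then $\|u_i\|^2\le Ch_i$, and the inequalities in (2) and (3) hold up to constant factors.

Fix $L>0$, and put

$$\sigma=\{L/\rho(\beta_0)\}^{1/3},\qquad\omega=(L/\varrho_n)^{1/3},\qquad T=\sigma^3\nabla^3\psi(\beta_0).$$

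Constants may now depend on $c_0$, but not on $L$. We assume that

$$\omega(1+L)^4\le c_1 \tag{7}$$

for a sufficiently small constant $c_1$. This holds for a small fixed $L$. If $\varrho_n\to\infty$, it holds eventually for every fixed $L$. Viewing $T$ also as a $p\times p^2$ matrix, the definitions and (3) give

$$\|T\|=L,\qquad\sigma\le\omega,\qquad\sigma^4\varepsilon\le\omega^4\le C\omega L,\qquad\|T\|_{\rm op}\le C\omega. \tag{8}$$

Draw $x\sim N(0,I_p)$, and set $\beta=\beta_0+\sigma x$ and $s_i=\sigma u_i^\top x$. Given any randomized estimator $\tilde\beta$, let $\mathbb P$ be the joint law of $(x,y,\tilde\beta)$.

Let $\tilde A$ be $A(\beta)$ computed with each $s_i$ clipped to $[-1,1]$, so that $e^{-1}I\preceq\tilde A\preceq eI$. Let $\mathbb Q$ be the law of $(x,\tilde\beta)$ when $\tilde\beta=\beta+\tilde A^{-1/2}g$, with $g\sim N(0,I_p)$ independent of $x$.

By (8) and Condition 1, $\sigma^4h^2\le h/\sqrt p=O(n^{-1/2})$. A union bound then gives $\max_i|s_i|\le\eta$ with probability tending to one. Consequently, the total variation distance $d_n$ between the two laws of $(x,\tilde\beta)$ satisfies

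$$d_n\le\sup_{\beta\in\mathcal N_\eta}\mathrm{TV}(\mathcal L_\beta(\tilde\beta),Q_\beta)+o(1). \tag{9}$$

We bound $d_n$ from below. For a polynomial $q$ of degree at most four and symmetric tensors $\Phi_k$ of order $k$, define

$$\mathcal M_q(\Phi_1,\dots,\Phi_4)=q(\nabla_t)\exp\Big\{\sum_{k=1}^4\Phi_k[t^{\otimes k}]/k!\Big\}\Big|_{t=0}.$$

This is the formal expectation of $q$ under cumulants $\Phi_k$. For tensor-valued polynomials it is applied entry by entry. Its differential is

$$d\mathcal M_q=\sum_{k=1}^4\langle\mathcal M_{\nabla^kq},d\Phi_k\rangle/k!. \tag{10}$$

Put

$$V(x)=\|x\|^2/2+\psi(\beta_0+\sigma x),\qquad\xi=\sigma(\tilde\beta-\beta_0)+\sigma E\nabla\psi(\beta),$$

where the expectation is over the prior. Thus $\xi$ is a function of $\tilde\beta$ alone. Our statistics are the functions of $(x,\tilde\beta)$ given by

$$Y_q=e^{V-\xi^\top x}\,q(\nabla_x)\,e^{\xi^\top x-V}=\mathcal M_q(\xi-\nabla V,-\nabla^2V,-\nabla^3V,-\nabla^4V).$$

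**Part 2: Behavior under $\mathbb P$.** Let $E_*$ and $P_*$ denote expectation and probability given $(y,\tilde\beta)$, and let $\|\cdot\|_*$ be the corresponding $L^2$ norm. Put $m=\xi-\sigma X^\top y$.

**Lemma 4.** *For every nonzero polynomial $q$ of degree at most four and every $a>0$,*

$$E_*Y_q=q(m),\qquad P_*(|Y_q|\le a\|Y_q\|_*)\le Ca^{1/4}+C\sigma^4/a^2.$$

*Proof.* Given $y$, the estimator is independent of $x$. The conditional density of $x$ is therefore proportional to $\exp\{(\xi-m)^\top x-V\}$, and $\nabla^2V\succeq I$. For any polynomial $f$, integration by parts gives

$$E_*(Y_qf)=E_*\{q(m-\nabla)f\}=\sum_{k=0}^4\frac{(-1)^k}{k!}\langle\nabla^kq(m),E_*\nabla^kf\rangle. \tag{11}$$

Taking $f=1$ proves the first assertion.

Let $P_q$ be the polynomial in $x$ of degree at most four with $E_*\nabla^kP_q=(-1)^k\nabla^kq(m)$ for $0\le k\le4$. These equations are triangular, so $P_q$ exists and is unique. It satisfies $\nabla P_q=-P_{\nabla q}$ and has the same conditional mean as $Y_q$. On the other hand, (10) and (3) give

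$$\|\nabla Y_q+Y_{\nabla q}\|\le C\sigma^2\sum_{k\ge1}\|Y_{\nabla^kq}\|.$$

The same relations hold with $\nabla^jq$ in place of $q$.

Write $N_q^2=\sum_{k=0}^4\|\nabla^kq(m)\|^2$. Start from the constant tensor $Y_{\nabla^4q}=P_{\nabla^4q}=\nabla^4q$, and apply the Poincaré inequality successively for $j=3,2,1,0$. This yields

$$\|Y_{\nabla^jq}\|_*\le CN_q,\qquad\|Y_{\nabla^jq}-P_{\nabla^jq}\|_*\le C\sigma^2N_q.$$

By (11), $E_*(Y_qP_q)\ge N_q^2/24$. Since $\|P_q\|_*\le CN_q$, it follows that $\|Y_q\|_*\ge cN_q$. Therefore

$$\|Y_q-P_q\|_*\le C\sigma^2\|Y_q\|_*,$$

and $\|P_q\|_*\ge\|Y_q\|_*/2$ by (7). Now apply (F3) to $P_q$ and Chebyshev's inequality to $Y_q-P_q$. ∎

**Part 3: Behavior under $\mathbb Q$.** Let $M_k$ be the tensor $E_{\mathbb Q}Y_q$ for the tensor-valued monomial $q(m)=m^{\otimes k}$.

**Lemma 5.** *For every polynomial $q$ of degree at most four,*

$$\operatorname{var}_{\mathbb Q}Y_q\le C\sum_{k\ge1}\|E_{\mathbb Q}Y_{\nabla^kq}\|^2. \tag{12}$$

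*Moreover,*

$$\|M_1\|+\|M_2\|+\|M_3-2T\|+\|M_4\|\le C\omega L(1+L)^3. \tag{13}$$

*Proof.* Under $\mathbb Q$, the vector $g$ enters only the first argument of $\mathcal M_q$, through the term $\sigma\tilde A^{-1/2}g$. Averaging over $g$ adds $\sigma^2\tilde A^{-1}$ to the second argument. Hence

$$E_{\mathbb Q}(Y_q\mid x)=\mathcal M_q(-x+U_1,\,-I+U_2,\,U_3,\,U_4),$$

where

$$U_1=\sigma^2x-\sigma\{\nabla\psi(\beta)-E\nabla\psi(\beta)\},\qquad U_2=\sigma^2\{\tilde A^{-1}-A(\beta)\},$$

and $U_k=-\sigma^k\nabla^k\psi(\beta)$ for $k=3,4$.

By (2), each $U_k$ is $C$-Lipschitz in $x$. Apply the Gaussian Poincaré inequality first in $g$ given $x$, and then in $x$ to the conditional mean. With (10) and Jensen's inequality, this gives

$$\operatorname{var}_{\mathbb Q}Y_q\le C\sum_{k\ge1}E_{\mathbb Q}\|Y_{\nabla^kq}\|^2.$$

Iterating proves (12).

For (13), compare the $U_k$ with

$$U_1^0=-\tfrac12T[xx^\top-I],\qquad U_2^0=-2T[x],\qquad U_3^0=-T,\qquad U_4^0=0.$$

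By equivalence of moments for Gaussian polynomials, $\|U_k^0\|_{L^8}\le CL$. We claim that

$$\|U_k-U_k^0\|_{L^8}\le C\sigma^4\varepsilon\le C\omega L. \tag{14}$$

By Taylor expansion and (2), the remainder in $U_k$, before centering when $k=1$, has squared norm at most

$$C\sigma^{2k}\sum_ih_i^{k-1}s_i^{8-2k}.$$

Only the inverse in $U_2$ needs a further argument. Both $A(\beta)-I$ and $\tilde D=\tilde A-I$ have the form $\sigma\nabla^3\psi(\beta_0)[x]+\sum_iO(s_i^2)u_iu_i^\top$, and

$$\tilde A^{-1}=I-\tilde D+\tilde D^2\tilde A^{-1}.$$

We can write $\tilde D=O^\top\operatorname{diag}(a_i)O$, where $O$ has rows $b''(u_i^\top\beta_0)^{1/2}u_i^\top$ and orthonormal columns, and $|a_i|\le C|s_i|$. Jensen's inequality in an eigenbasis of $\tilde D$ gives

$$\|\tilde D^2\|^2=\operatorname{tr}\tilde D^4\le\operatorname{tr}\{O^\top\operatorname{diag}(a_i^4)O\}\le C\sum_ih_is_i^4,$$

as required. Minkowski's inequality and $\sum_ih_i^3\le\varepsilon^2$ now prove (14).

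The tensor $M_k$ is the $k$th derivative at $t=0$ of

$$\exp\Big\{-x^\top t-\|t\|^2/2+\sum_jU_j[t^{\otimes j}]/j!\Big\},$$

averaged over $x$. It is a fixed linear combination of symmetrizations of terms $E[\mathrm{He}_j(x)\otimes U_{k_1}\otimes\cdots\otimes U_{k_l}]$ with $l\le4$. By (F4), Hölder's inequality and (14), replacing every $U_j$ by $U_j^0$ changes $M_k$ by at most $C\omega L(1+L)^3$.

After this replacement, the expectation is explicit for small $t$. Use the factor $e^{-x^\top t-\|t\|^2/2}$ to shift $x$ to $x-t$, and write $T_t$ for the matrix $T[t]$. The terms linear in $x$ cancel, leaving

$$e^{T[t^{\otimes3}]/3}\,Ee^{-(x^\top T_tx-\operatorname{tr}T_t)/2}=\exp\Big\{\tfrac13T[t^{\otimes3}]+\sum_{j\ge2}\frac{(-1)^j}{2j}\operatorname{tr}T_t^j\Big\}.$$

Let $T_1,\dots,T_p$ be the matrix slices of $T$. For $j\ge2$,

$$\sum_{a_1,\dots,a_j}\{\operatorname{tr}(T_{a_1}\cdots T_{a_j})\}^2\le\|T\|_{\rm op}^2\sum_{a_2,\dots,a_j}\|T_{a_2}\cdots T_{a_j}\|^2\le C\omega^2L^{2j-2}.$$

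So the coefficient tensor of $\operatorname{tr}T_t^j$ has norm at most $C\omega L^{j-1}$. The third derivative of $T[t^{\otimes3}]/3$ is $2T$, and (13) follows. ∎

**Part 4: A nonnegative polynomial with negative mean.** Let

$$B=(TT^\top)^{1/2},\qquad K=T^\top B^+T,$$

where $B^+$ is the pseudoinverse. Then $\|B\|=\|K\|=L$. Define

$$\begin{aligned}q(m)&=\big\|\tfrac12B^{1/2}m-(B^+)^{1/2}T(m\otimes m)\big\|^2\\&=\tfrac14m^\top Bm-T[m^{\otimes3}]+(m\otimes m)^\top K(m\otimes m).\end{aligned}$$

This polynomial is nonnegative, and its coefficient tensors have norm at most $L$. By (13) and (7),

$$E_{\mathbb Q}Y_q\le-2L^2+C\omega L^2(1+L)^3\le-L^2.$$

We next check that $\|E_{\mathbb Q}Y_{\nabla^kq}\|\le CL$ for $k\ge1$. This follows from (13) and (7) for every term except one: the contraction of the symmetrized quartic coefficient with $2T$, which occurs when $k=1$. Since $KT^\top=T^\top B$, that contraction is a constant multiple of the vector with entries

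$$\sum_{j,k,l}K_{ij,kl}T_{jkl}=\sum_{j,k}T_{ijk}B_{jk}.$$

Its norm is at most $C\|T\|_{\rm op}\|B\|\le CL$. Thus (12) gives $\operatorname{var}_{\mathbb Q}Y_q\le CL^2$.

Put $Y=Y_q-E_{\mathbb Q}Y_q$. This is the statistic attached to $q$ plus a constant, so Lemma 4 applies to it. We have shown that

$$E_{\mathbb Q}Y=0,\qquad E_{\mathbb Q}Y^2\le CL^2,\qquad\|Y\|_*\ge E_*Y\ge L^2. \tag{15}$$

Suppose first that $\varrho_n\to\infty$, so that $\sigma\to0$. Lemma 4 with $a=L^{-1/2}$ gives

$$\mathbb P(|Y|\le L^{3/2})\le CL^{-1/8}+o(1).$$

By (15), $\mathbb Q(|Y|>L^{3/2})\le C/L$. Since $L$ may be arbitrarily large, $d_n\to1$.

In general, fix a small $L$ satisfying (7), and suppose that $d_n\to0$ along a subsequence. If $c_1$ is small enough, Lemma 4 supplies a constant $a_0>0$ with $P_*(|Y|>a_0\|Y\|_*)\ge1/2$. For fixed $u>1$, therefore,

$$\mathbb P(\|Y\|_*>u)\le2\,\mathbb P(|Y|>a_0u)\le Cu^{-2}+o(1).$$

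Let $\bar Y$ be $Y$ clipped to $[-u^3,u^3]$, so that $|Y-\bar Y|\le Y^2/u^3$. Since $\bar Y$ is bounded and $d_n\to0$, (15) gives

$$E_{\mathbb P}\bar Y\le Cu^{-3}+o(1),\qquad E_{\mathbb P}\bar Y^2\le C+o(1).$$

On the event $\{\|Y\|_*\le u\}$ we have $E_*\bar Y\ge L^2-1/u$. By Cauchy–Schwarz, the complementary event contributes at most $C/u+o(1)$ to $E_{\mathbb P}\bar Y$ in absolute value. Hence

$$E_{\mathbb P}\bar Y\ge L^2-C/u-o(1).$$

For large $u$ the two bounds on $E_{\mathbb P}\bar Y$ are incompatible, so $\liminf d_n>0$. The sequence of estimators was arbitrary, and (9) completes the proof. ∎

### A.4. Proof of Theorem 3

Return to the normalization $X^\top X=I$. By (2), $\rho^2\le Chp$ on $\Theta(\kappa)$. When $p=o(\sqrt n)$ this tends to zero, and an admissible $\tau$ exists. Theorem 1 gives (a).

For (b) and (c), we need a parameter with large skewness. Draw $\beta\sim N(0,a^2h^{-1}I)$, so that $\operatorname{var}\theta_i\le a^2$. Since $b^{(4)}(0)=-1/8$, we have $Eb^{(4)}(\theta_i)\le-1/10$ when $a$ is below an absolute constant. By (F4) with $j=1$ and Gaussian integration by parts,

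$$E\|\nabla^3\psi(\beta)\|^2\ge\frac{a^2}h\|E\nabla^4\psi(\beta)\|^2\ge\frac{a^2}{100h}\sum_{i,k}H_{ik}^4\ge\frac{a^2p^4}{100hn^3}. \tag{16}$$

The last step keeps the diagonal terms and uses $\sum_ih_i=p$.

In (b) and (c) we have $h\asymp p/n$ and $\varepsilon\asymp p^{3/2}/n$, so the right side of (16) is at least $ca^2\varepsilon^2$. Also $\|\nabla^3\psi\|^2\le n$ everywhere, by (2). Removing an event of probability $o(1/n)$ therefore changes the left side by $o(1)$.

For (b), take $a^2=\eta^2/(24\log n)$. Then $\|X\beta\|_\infty\le\eta/2$ except with probability at most $2n^{-2}$. Hence some $\beta_0$ in this set has $\rho(\beta_0)\ge c\varepsilon/\sqrt{\log n}$. This $\beta_0$ lies in $\Theta(b''(\eta/2))$, and

$$\varrho_n\ge c\varepsilon^{1/4}/\sqrt{\log n}\to\infty.$$

Apply Theorem 2 with radius $\eta/2$.

For (c), take a small fixed $a\le r/4$. Then $\|X\beta\|^2\le2a^2p/h\le r^2n/4$ except with probability $e^{-cp}$. Hence some $\beta_0\in\mathcal B(r/2)$ has $\rho(\beta_0)\ge c\varepsilon$, so that $\varrho_n\ge c\min(\varepsilon,\varepsilon^{1/4})$. By Condition 2, $\beta_0$ lies in a fixed $\Theta(\kappa)$. Apply Theorem 2 with $\eta=r/2$, noting that $\mathcal N_\eta\subset\mathcal B(r)$.

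For (d), suppose first that $\varepsilon\to0$. Under either hypothesis an admissible $\tau$ exists, so the third statement implies the second by Theorem 1. The second implies the first by definition. If the third fails for some $\kappa$, apply Theorem 2 along a subsequence with $\eta=1/2$. Since $\mathcal N_\eta\subset\Theta(\kappa/2)$, the first statement fails too.

If $\varepsilon\not\to0$, then Condition 2 is the hypothesis in force, and $p\ge cn^{2/3}$ along a subsequence. The proof of (c) shows that all three statements fail. ∎

### A.5. Proofs of Theorem 4 and the corollaries

**Theorem 4 and Corollary 1.** The conclusions depend on $X$ only through its column space. A uniform orthonormal design and a standard Gaussian design have identically distributed column spaces. It thus suffices to prove Corollary 1, which includes the case $m=1$.

Take $\Omega=I$, and let $X_0$ be the $N\times p$ matrix of independent rows. By [21, Theorem 5.39], the singular values of any fixed $k$ rows are at most $\sqrt k+C\sqrt p+t$, except with probability $2e^{-ct^2}$. The same theorem bounds the least singular value of $X_0$ below by $\sqrt N-C\sqrt p-t$. A union bound over subsets shows that, with probability tending to one,

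$$X_0^\top X_0\succeq\tfrac N2I,\qquad\max_{|I|\le k}\|(X_0)_I\|_{\rm op}^2\le C\{p+k\log(eN/k)\}\quad\text{for all }k\le N.$$

The case $k=1$ gives Condition 1 for $X$. For Condition 2, note that a set of at most $\alpha n$ rows of $X$ takes a fraction of each group, and these fractions sum to at most $\alpha N$. By convexity, it is enough to bound sets of at most $\lceil\alpha N\rceil$ whole groups, which the display does.

Our deterministic results therefore apply to every sequence of designs chosen from these events. In particular, $\mathcal B(r)\subset\Theta(\kappa)$ for a fixed $\kappa$, and

$$\sup_{\mathcal B(r)}\rho^2\le Cn^{-3}\sum_{i,k\le n}|z_i^\top z_k|^3.$$

For independent copies $z,z'$, sub-Gaussianity gives $E\|z\|^6\le Cp^3$ and $E|z^\top z'|^3\le Cp^{3/2}$. With $\zeta_n=mp^3/n^2$, the right side thus has expectation at most

$$C(\zeta_n+p^{3/2}/n).$$

If $\zeta_n\to0$, this tends to zero and $\tau^4=h/\sqrt p$ is admissible. Markov's inequality and Theorem 1 give (a).

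If $\liminf\zeta_n>0$, then $p/\sqrt n\to\infty$, because $m=o(n/p)$. Repetition of rows gives $\sum_{i,k}H_{ik}^4\ge m\sum_ih_i^4$, which improves (16) by the factor $m$. The proof of Theorem 3(c) then yields $\beta_0\in\mathcal B(r/2)$ with $\rho(\beta_0)^2\ge c\zeta_n$. Since $\varepsilon^2\le C\zeta_n$,

$$\varrho_n\ge c\min(\zeta_n^{1/2},\zeta_n^{1/8}).$$

Theorem 2 gives (b) and (c). ∎

**Corollary 2.** By the preceding proof and Theorem 1(c), it suffices to determine when $\sup_{\mathcal B(r_n)}\|J\|\to0$, in the normalization $X^\top X=I$. If $p\le n^{1/3}$, this holds by (4), and also $r_np/\sqrt n\to0$. Otherwise, concentration of chi-squared variables gives $h_i\asymp p/n$ for all $i$, with probability tending to one.

Since $|b'''(\theta)|\le C|\theta|$, bound (2) gives $\|J(\beta)\|\le C(p/n)\|X\beta\|$. Conversely, $\theta b'''(\theta)\le0$ for all $\theta$, so

$$2\|J(\beta)\|\,\|X\beta\|\ge-2J(\beta)^\top\beta=\sum_iv_i|\theta_ib'''(\theta_i)|.$$

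By Condition 2 and the boundedness of $r_n$, the rows with $|\theta_i|\le C$ carry at least half of $\|X\beta\|^2$. On those rows, $|\theta_ib'''(\theta_i)|\ge c\theta_i^2$. Hence $\|J(\beta)\|\asymp(p/n)\|X\beta\|$, and the supremum is of order $r_np/\sqrt n$. ∎
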